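# Nearly hard trust region subproblems in long-horizon optimal control with random weights and decaying gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hard case of the trust region subproblem is usually regarded as an accident that random perturbation removes. We show that in discrete-time optimal control (DTOC) random perturbation can have the opposite effect. Consider a stable, controllable, nonconvex linear-quadratic problem whose stage data are bounded, independent and identically distributed, and whose terminal cost is that of the uncontrolled system. Suppose that the gradient decays exponentially along the horizon and that the weights contain independent noise with a bounded density, however small its amplitude. Then almost surely there is a finite critical radius above which the $N$-stage subproblem is within $\exp(-cN/\log^2N)$ of the hard case for all large $N$. The step spends its excess length near an asymptotically uniform random stage. For scalar problems with nondegenerate dynamics and a gradient generated by a nonzero initial state, the logarithm of the distance to the hard case, divided by $N$, has a uniform limit law. In contrast, a time-invariant problem whose lowest spectral band is not flat stays away from the hard case, for every radius and almost every initial state.

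**Key words.** discrete-time optimal control, trust region method, hard case, random perturbation, localization.

## 1 Introduction

Optimal control problems with many stages are often solved by combining a stagewise Newton procedure with a trust region. In this paper we study the resulting subproblem as the number of stages grows. We consider the linear-quadratic problem

$$
\text{(P)}\qquad
\begin{array}{l}
\min\ \frac12\sum_{i=1}^{N}(y_i,x_i)^TW_i(y_i,x_i)+L_{N+1}(y_{N+1})\\[2pt]
y_{i+1}=A_iy_i+B_ix_i,\qquad y_1=\eta ,
\end{array}
$$

where $y_i\in R^{n_y}$, $x_i\in R^{n_x}$, and the symmetric weights $W_i$ may be indefinite. The data are given for all $i\ge1$, and $L_{N+1}$ is the cost of continuing with zero controls after stage $N$.

A *trajectory* is a sequence $z_i=(y_i,d_i)$ with $y_{i+1}=A_iy_i+B_id_i$. The trajectory of a control $d$ starts from $y_1=0$ unless stated otherwise. We write

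$$J_\lambda(z,z')=\sum_i\big(z_i^TW_iz_i'+\lambda d_i^Td_i'\big),\qquad J_\lambda(z)=J_\lambda(z,z).$$

For stable dynamics, $d^THd=J_0(z)$ defines a bounded symmetric operator $H$ on square-summable controls. The reduced Hessian of (P) is its leading $N$-stage section $H_N$. The reduced gradient at $x=0$ is the corresponding section of the sequence $g(\eta)$ defined by $d^Tg(\eta)=J_0(z,z^\eta)$, where $z^\eta$ is the uncontrolled trajectory from $\eta$. We allow other gradients $g$ as well. With $g^N$ the first $N$ blocks of $g$, the trust region subproblem is

$$\text{(subP)}\qquad \min\ \phi(d):=(g^N)^Td+\tfrac12d^TH_Nd\quad\text{subject to}\quad\|d\|\le\Delta .$$

All norms are Euclidean.

Pantoja's procedure [15] computes a shifted Newton step $d_\lambda=-(H_N+\lambda I)^{-1}g^N$ in $O(N)$ operations, and Coleman and Liao [4] built a trust region method on it. Liao [11] added bisection and inverse iteration to cover the hard case, in which such steps do not suffice. This raises a question: *how often does a DTOC problem need that addition?*

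Existing results suggest that it seldom does. For a fixed Hessian the hard gradients form a null set, and randomization is a standard remedy for them [3, 7]. For a dense Gaussian Hessian and an independent gradient of comparable scale, the optimal shift stays a fixed distance from singularity [5, 8].

Our main task is to show that small noise in the weights can make the subproblem exponentially close to hard. Section 2 develops the estimates, section 3 states and proves the theorems, and section 4 contains some remarks.

The mechanism is Anderson localization [1]. The nearest precedents are the disordered spherical model [16] and Bose–Einstein condensation in a random potential [10]. Uniformly distributed localization centers are known for Anderson operators; see, for example, [2]. As far as we know, the critical radius, the exponential distance to the hard case and its limit law are new. Our proof rests on a decay estimate that holds in all state and control dimensions. The deterministic decay rates in [6, 13] tend to zero as the Hessian becomes singular, whereas ours does not.

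The rest of this section gives the assumptions and some background.

**(A1)** $W_i=W_i^0+\xi_iI$. The triples $(A_i,B_i,W_i^0)$ are bounded and i.i.d., and may be constant. The scalars $\xi_i$ are bounded, i.i.d., independent of the triples, and have a density bounded by $\rho$.

**(A2)** $\|A_k\cdots A_j\|\le Ca^{k-j}$ for some $a<1$. There is a $\nu$ such that any $\nu$ consecutive stages can steer any $y$ to any $y'$ with controls of norm at most $C(|y|+|y'|)$.

**(A3)** For some $N$, $H_N$ has a negative eigenvalue with positive probability.

**(A4)** $|g_i|\le Ce^{-\alpha i}$ for some $\alpha>0$. The sequence $g$ may depend on the data in any way.

By stability, $g(\eta)$ satisfies (A4). The letters $c,C$ denote positive nonrandom constants that do not depend on the horizon. We fix $M$ with $\|H\|\le M-1$ and put $b_N=-\lambda_{\min}(H_N)$.

**Theorem 1.1** *Let $b_N>0$. Then $d^*$ solves (subP) if and only if $\|d^*\|=\Delta$ and $(H_N+\lambda^*I)d^*=-g^N$ for some $\lambda^*\ge b_N$. The multiplier $\lambda^*$ is unique.*

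*Proof.* See [9, 12]. □

By the *hard case* we mean $\lambda^*=b_N$. We measure closeness to it by

$$\mu_N=\lambda^*-b_N,\qquad \delta_N=\min_{\|d\|\le\Delta}\|(H_N+b_NI)d+g^N\| .$$

Thus $\mu_N$ is the least eigenvalue of the optimally shifted Hessian, and $\delta_N$ is the distance from $g^N$ to the set of hard gradients.

## 2 Solving the shifted system near singularity

In this section we construct controls of moderate length that almost solve the singular system. The first lemma explains their use.

**Lemma 2.1** *Let $b_N>0$.*

(i). *If $\|d\|<\Delta$ and $\varepsilon=\|(H_N+b_NI)d+g^N\|$, then $\delta_N\le\varepsilon$ and $\mu_N\le\varepsilon/(\Delta-\|d\|)$.*

(ii). *If $\lambda>b_N$ and $\|d_\lambda\|>\Delta$, then $\mu_N\ge\lambda-b_N$ and $\delta_N\ge(\lambda-b_N)(\|d_\lambda\|-\Delta)$.*

(iii). *If $o$ is a unit eigenvector for $-b_N$, then $\delta_N\ge|o^Tg^N|$ and $\mu_N\ge|o^Tg^N|/\Delta$.*

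*Proof.* For $\lambda>b_N$ the matrix $(H_N+\lambda I)^{-1}(H_N+b_NI)$ is a contraction. Hence, for every $d$,

$$\|d_\lambda\|\le\|d\|+\frac{\|(H_N+b_NI)d+g^N\|}{\lambda-b_N}.\tag{1}$$

This gives (i), on taking $\lambda=\lambda^*$ when $\mu_N>0$, and the second bound in (ii). If $\lambda^*\le\lambda$, then $d_\lambda=(H_N+\lambda I)^{-1}(H_N+\lambda^*I)d^*$ has norm at most $\Delta$, which proves the first bound in (ii). Part (iii) follows from $o^T(H_N+b_NI)=0$. □

For an interval of stages $I=[p,q]$, let $Z_I$ be the space of trajectories on $I$ with $y_p=y_{q+1}=0$, extended by zero. We call these trajectories, and their controls, *closed*. By stability they satisfy $\|z\|\le C\|d\|$. Put

$$e_I=\min\{J_0(z):z\in Z_I,\ \|d\|=1\},$$

with $e_I=+\infty$ if $Z_I=\{0\}$. This number depends only on the data in $I$, and it cannot increase when $I$ grows. It is finite if $I$ has more than $\nu$ stages, and $e_I\ge-b_N$ if $I\subset[1,N]$.

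By (A2), closed controls are dense in $\ell^2$. Therefore $b_N$ increases to

$$\lambda_c:=-\inf\operatorname{spec}H=-\inf_Ie_I .$$

Disjoint intervals of equal length give i.i.d. values of $e_I$. So $\inf_Ie_I=\inf_n\operatorname{ess\,inf}e_{[1,n]}$ almost surely, and $\lambda_c$ is nonrandom. By (A3), $\lambda_c>0$.

The next lemma is Stollmann's form of the Wegner estimate [17].

**Lemma 2.2** *Let $f(\xi_1,\dots,\xi_n)$ be nondecreasing in each variable. Suppose that raising all variables by $t>0$ raises $f$ by at least $\kappa t$, where $\kappa>0$. Then $f$ lies in a given interval of length $s$ with probability at most $n\rho s/\kappa$.*

*Proof.* Raising one variable by $t$ increases the probability of an increasing event by at most $\rho t$. Raising the variables one at a time by $s/\kappa$ gives $P(f\ge u)\le P(f\ge u+s)+n\rho s/\kappa$. Closed intervals follow by a limit. □

The lemma applies to $e_I$ with $\kappa=1$.

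Let $F$ be the distribution function of $\xi_k$, so that $U_k=F(\xi_k)$ is uniform on $[0,1]$. Given $I$ and $\lambda$, call a stage $k\in I$ *stiff* if

$$J_\lambda(\zeta)\ge\frac{U_k}{2\rho}\,|\zeta_k|^2\qquad\text{for all }\zeta\in Z_I .$$

An interval $I$ with $n>2\nu$ stages is *$\lambda$-regular* if

- (R1) $e_I+\lambda\ge n^{-2}$;
- (R2) at most $n^{3/4}$ of its stages are not stiff;
- (R3) every subinterval with $\ell$ stages has at least $\ell/2-n^{3/4}$ stages with $U_k\ge1/2$.

Regularity is preserved when $\lambda$ increases. We now show that nonnegativity of $J_\lambda$ almost always brings regularity with it. The proof adapts the classical $\sqrt n$ bound on the total influence of a monotone Boolean function [14].

**Lemma 2.3** *If $I$ has $n>2\nu$ stages and $\Lambda$ is independent of the data in $I$, then*

$$P(e_I+\Lambda\ge0\text{ and }I\text{ is not }\Lambda\text{-regular})\le Cn^{-1/4}.$$

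*Proof.* Condition on $\Lambda$ and on the triples. Let $\mathcal A$ be the event $e_I+\Lambda\ge0$. With the other variables fixed, $\mathcal A$ has the form $\xi_k\ge\theta_k$ for some $\theta_k\in[-\infty,\infty]$. Put $u_k=F(\theta_k)$.

On $\mathcal A$ we can lower $\xi_k$ to $\theta_k$ and keep $J_\Lambda$ nonnegative. Since $\xi_k-\theta_k\ge(U_k-u_k)/\rho$, this gives

$$J_\Lambda(\zeta)\ge\rho^{-1}(U_k-u_k)|\zeta_k|^2,\qquad\zeta\in Z_I.$$

So if $\mathcal A$ holds and $k$ is not stiff, then $u_k\le U_k<2u_k$. Given the other variables, this has probability at most

$$\min(u_k,1-u_k)\le2u_k(1-u_k)=2E\big[1_{\mathcal A}(2U_k-1)\mid \xi_j,\ j\ne k\big].$$

Summing over $k$, we obtain

$$E\big[1_{\mathcal A}\cdot\#\{\text{stages that are not stiff}\}\big]\le2E\Big|\sum_{k\in I}(2U_k-1)\Big|\le2\sqrt n .$$

Hence (R2) fails on $\mathcal A$ with probability at most $2n^{-1/4}$. Lemma 2.2 gives the bound $\rho/n$ for (R1). Hoeffding's inequality gives the bound $n^2e^{-2\sqrt n}$ for (R3). □

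**Proposition 2.4** *There is a constant $\gamma>0$ with the following property. Let $I=[p,q]$ have $n$ stages and be $\lambda$-regular, with $\lambda\le M$. Let $z$ be a trajectory on $I$ such that $J_\lambda(z,\zeta)=\sum_if_i^T\zeta_i$ for all $\zeta\in Z_I$. Then, for $k\in I$,*

$$|z_k|\le e^{Cn^{3/4}}\Big(e^{-\gamma(k-p)}|y_p|+e^{-\gamma(q-k)}|y_{q+1}|+\sum_{i\in I}e^{-\gamma|k-i|}|f_i|\Big).\tag{2}$$

*Proof.* Subtract from $z$ a trajectory with the same end states, supported on the first $\nu$ and last $\nu$ stages. This changes $f$ on those stages by $O(|y_p|)$ and $O(|y_{q+1}|)$, respectively. So we may assume $z\in Z_I$. By (R1),

$$J_\lambda(\zeta)\ge cn^{-2}\|\zeta\|^2,\qquad\zeta\in Z_I.\tag{3}$$

Thus $z$ depends linearly on $f$, and we may assume that only one $f_i$ is nonzero. Then $\|z\|\le Cn^2|f_i|$ and $J_\lambda(z)\le Cn^2|f_i|^2$.

For $k>i$ define

$$E_k=\min\{J_\lambda(\zeta):\zeta\in Z_I,\ \zeta_j=z_j\text{ for all }j\ge k\}.$$

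The sequence $E_k$ is nonincreasing and is at most $J_\lambda(z)$. By (3), $|z_k|^2\le Cn^2E_k$.

Let $k>i$ be stiff, with $U_k\ge1/2$ and $p+\nu\le k\le q-\nu$, and let $\zeta$ attain $E_k$. Let $\chi\in Z_I$ agree with $\zeta$ before stage $k$, steer $y_k$ to zero in the next $\nu$ stages, and vanish afterwards. The closed trajectory $\zeta-\chi$ vanishes before stage $k$, so

$$J_\lambda(\zeta,\zeta-\chi)=J_\lambda(z,\zeta-\chi)=0 .$$

Hence $J_\lambda(\zeta,\chi)=E_k$.

The part of $\zeta$ before stage $k$ is a cheapest way of reaching $y_k$ from rest. By (A2) it costs at most $C|y_k|^2$. Stiffness now gives $J_\lambda(\chi)\le C|y_k|^2\le C_1E_k$, where we may take $C_1\ge2$. Since $\zeta-\chi/C_1$ agrees with $z$ from stage $k+\nu$ on,

$$E_{k+\nu}\le J_\lambda(\zeta-\chi/C_1)\le(1-1/C_1)E_k .$$

By (R2) and (R3), this contraction can be applied at least $(k-i)/(2\nu)-Cn^{3/4}$ times between $i$ and any $k>i$. This proves (2) for $k\ge i$.

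For $k\le i$, define $E_k$ by the constraints $\zeta_j=z_j$ for $j<k$, so that $|z_{k-1}|^2\le Cn^2E_k$. Take $\chi$ to steer from rest to $y_k$ in the $\nu$ stages before $k$ and to agree with $\zeta$ from $k$ on. Then $\zeta-\chi$ vanishes from stage $k$ on, and the part of $\zeta$ from $k$ on is a cheapest return to rest. The same calculation gives $E_{k-\nu}\le(1-1/C_1)E_k$, and the same count completes the proof. □

If $[1,n]$ is $\lambda$-regular, let $d^n_\lambda$ minimize $g^Td+\frac12d^T(H+\lambda I)d$ over the controls closed on $[1,n]$. Put $\beta=\min(\alpha,\gamma)$.

**Lemma 2.5** *Let $[1,n]$ be $\lambda$-regular, with $\lambda\le M$. Then*

$$\|(H+\lambda I)d^n_\lambda+g\|\le\varepsilon_n:=\exp(-\beta n+Cn^{3/4}),\tag{4}$$

*and every control $h$ closed on $[1,n]$ satisfies*

$$\|h-d^n_\lambda\|\le n^2\|(H+\lambda I)h+g\|.\tag{5}$$

*Proof.* Let $z$ be the trajectory of $d_\lambda^n$ and $r$ the residual in (4). Then $r$ is orthogonal to the controls closed on $[1,n]$. Together with (R1), this gives (5).

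Given $h\in\ell^2$, let $h'$ agree with $h$ through stage $n-\nu$ and then steer to rest as in (A2). The control $h-h'$ and its trajectory vanish through stage $n-\nu$ and have norm at most $C\|h\|$. Therefore

$$|h^Tr|=|(h-h')^Tr|\le C\|h\|\big(\|z_{>n-\nu}\|+\|g_{>n-\nu}\|\big).$$

Now (4) follows from (2) and (A4). □

## 3 The hard case for DTOC problems

We first establish the critical radius.

**Theorem 3.1** *Assume (A1)–(A4). Almost surely the limit*

$$d^c=-\lim_{\lambda\downarrow\lambda_c}(H+\lambda I)^{-1}g$$

*exists in $\ell^2$, and the following hold with $\Delta_c=\|d^c\|<\infty$.*

1. *If $\Delta<\Delta_c$, then $\liminf\delta_N>0$ and $\liminf\mu_N>0$.*
2. *If $\Delta>\Delta_c$, then $\max(\delta_N,\mu_N)\le\exp(-cN/\log^2N)$ for all large $N$.*
3. *If $\Delta>\Delta_c$, then, uniformly over $\lambda\ge b_N+\exp(-cN/\log^2N)$,*
$$\phi(d_\lambda)-\phi(d^*)\ge\tfrac12\lambda_c(\Delta^2-\Delta_c^2)-o(1).$$

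*Proof.* For $n=2^j$ put $\Lambda_j=-\min_{1\le l\le j^2}e_{[ln+1,(l+1)n]}$. By exchangeability,

$$P(e_{[1,n]}+\Lambda_j<0)\le1/(j^2+1).$$

By Lemma 2.3 and the Borel–Cantelli lemma, almost surely $[1,2^j]$ is $\Lambda_j$-regular for all $j\ge j_0$, with $j_0$ random. Whenever $[1,n]$ and $[1,2n]$ are both $\lambda$-regular and $\lambda\le M$, Lemma 2.5 gives

$$\|d_\lambda^{2n}-d_\lambda^n\|\le4n^2\varepsilon_n .\tag{6}$$

Since $\Lambda_j\le\lambda_c$, the continuous functions $\lambda\mapsto d_\lambda^{2^j}$ converge uniformly on $[\lambda_c,M]$. By (4), their limit is $-(H+\lambda I)^{-1}g$ for $\lambda>\lambda_c$. Thus $d^c$ exists and equals $\lim_jd^{2^j}_{\lambda_c}$.

If $\Delta<\Delta_c$, choose $\lambda>\lambda_c$ with $\|(H+\lambda I)^{-1}g\|>\Delta$. The operator $H+\lambda I$ is coercive, so the finite-section solutions $d_\lambda$ converge to $-(H+\lambda I)^{-1}g$. Lemma 2.1(ii) gives part 1.

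Let $n(N)$ be the largest $2^j$ with $(j^2+1)2^j\le N$. Then $n(N)\ge cN/\log^2N$, and $\Lambda_j\le b_N$ whenever $2^j\le n(N)$. We claim that

$$\lambda_N\in[b_N,M],\quad\lambda_N\to\lambda_c\quad\Longrightarrow\quad d^{n(N)}_{\lambda_N}\to d^c.\tag{7}$$

Indeed, $d^{2^j}_{\lambda_N}\to d^{2^j}_{\lambda_c}$ for each fixed $j\ge j_0$. The remaining differences are bounded by a tail of the convergent series in (6).

Apply Lemma 2.1(i) to $d=d^{n(N)}_{b_N}$. Its norm tends to $\Delta_c$. Its residual is at most $\varepsilon_{n(N)}\le\exp(-2cN/\log^2N)$, for a suitable $c$ and large $N$. This proves part 2, and in particular $\lambda^*\to\lambda_c$.

For the shifts in part 3, (1) gives $\|d_\lambda\|\le\Delta_c+o(1)$. The conclusion follows from the identity

$$\phi(d)-\phi(d^*)=\tfrac12(d-d^*)^T(H_N+\lambda^*I)(d-d^*)+\tfrac12\lambda^*(\Delta^2-\|d\|^2).\qquad\square$$

Part 3 shows that a solver returning only shifted Newton steps loses a fixed amount of model decrease, unless it resolves the shift to about $N/\log^2N$ digits. For $g=g(\eta)$ the vector $d^c$ is linear in $\eta$. So, for a fixed radius, $P(\Delta>\Delta_c)\to1$ as $\eta\to0$.

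We next determine where the remaining length of the step goes. Define

$$X_N=\min\{k\in[1,N]:\ e_{[1,k]}\le e_{[k+1,N]}\},\qquad w=\lceil N^{19/20}\rceil .$$

From now on $\Delta$ is fixed, and $o(\cdot)$ is understood in probability. "With high probability" means with probability tending to one.

**Theorem 3.2** *Assume (A1)–(A4) and $P(\Delta>\Delta_c)>0$. Conditionally on $\Delta>\Delta_c$:*

1. *$X_N/N$ converges in distribution to the uniform law on $[0,1]$.*
2. *$\max(\delta_N,\mu_N)\le\exp(-\beta X_N+o(N))$.*
3. *Every solution of (subP) has the form $d^*=d^c+v_N+o(1)$ in $\ell^2$, where $v_N$ is supported on $[X_N-w,X_N+w]$ and $\|v_N\|^2=\Delta^2-\Delta_c^2+o(1)$.*

*Proof.* Write $X=X_N$. Call a quantity *negligible* if it is $O(e^{-cw})$. Steps 1–3 use the unconditioned law.

*Step 1: decay away from $1$, $X$ and $N$.* Let $\ell=\lceil N^{9/10}\rceil$. Take as grid points $0$, $N$ and the multiples of $\ell$ in $[\ell,N-\ell]$. At each interior grid point $k$, apply Lemma 2.3 to $[1,k]$ with $\Lambda=-e_{[k+1,N]}$, and to $[k+1,N]$ with $\Lambda=-e_{[1,k]}$. The total failure probability is $O(N^{1/10}\ell^{-1/4})\to0$.

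Let $p<X\le p'$ be consecutive grid points. All these values of $\Lambda$ are at most $b_N$. So, with high probability, each of $[1,p]$ and $[p'+1,N]$ is empty or $b_N$-regular.

Let $\lambda\in[b_N,M]$ and $\|d\|\le\max(1,\Delta)$, and suppose that

$$(H_N+\lambda I)d=-\sigma g^N,\qquad\sigma\in\{0,1\}.\tag{8}$$

Apply (2) on the two regular intervals, and stability beyond $N$. It follows that the trajectory $z$ of $d$ has negligible norm on the stages at distance at least $w$ from $1$, $X$ and $N$.

*Step 2: intervals that can carry mass.* Call an interval $V$ *low* if $e_V+b_N\le N^{-2}$. An interval containing a low interval is low.

Suppose that $V=[r,s]$ has more than $\nu$ stages and is not low, and that $y_r$, $y_{s+1}$ and $\sigma g|_V$ are negligible. We claim that $h=d|_V$ is negligible. Its trajectory $\zeta$ vanishes before $V$, differs negligibly from $z$ on $V$, and is negligible after $V$. Hence $J_\lambda(\zeta)$ differs negligibly from $J_\lambda(z,\zeta)=-\sigma h^Tg$, which is itself negligible. A negligible change in the last $\nu$ controls of $V$ gives a closed control $h'$ with trajectory $\zeta'$. The claim follows from

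$$N^{-2}\|h'\|^2\le(e_V+\lambda)\|h'\|^2\le J_\lambda(\zeta').$$

A deterministic interval $V$ with $m$ stages, $\nu<m\le21w$, is not low with high probability. To see this, take at least $N/m-3$ disjoint intervals of $m$ stages in $[1,N]\setminus V$. The least of their $e$-values is independent of $e_V$ and is at least $-b_N$. Exchangeability and Lemma 2.2 give

$$P(V\text{ is low})\le(N/m-2)^{-1}+\rho mN^{-2}.$$

*Step 3: the law of $X$.* Fix $K$ and put $m_l=\lfloor lN/K\rfloor$ for $0\le l\le K$. With high probability none of the $10w$-neighborhoods of these points, taken among the stages $i\geq 1$, is low.

Let $o$ be a unit eigenvector for $-b_N$. It satisfies (8) with $\sigma=0$. Inside each neighborhood choose an interval that contains the $5w$-neighborhood and has negligible end states. Step 1 allows this; for $l=0$ we use $y_1=0$. By Step 2, $o$ is negligible within $5w$ of every $m_l$. Consequently $o$ is negligible outside $[X-w,X+w]$, and $X$ is farther than $4w$ from every $m_l$.

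Step 2 now shows that $[X-w,X+w]$ is low. It lies in one of the blocks

$$I_l=[\,m_{l-1}+w+1,\ m_{l-1}+\lfloor N/K\rfloor-w\,],\qquad1\le l\le K,$$

and that block is low too. By Lemma 2.2, with high probability the numbers $e_{I_l}$ differ pairwise by more than $N^{-2}$. They are all at least $-b_N$. Hence the block containing $X$ is the one with the smallest $e_{I_l}$.

The index of the smallest $e_{I_l}$ is uniform and independent of the first $w$ stages. Any event can be approximated, after conditioning on the stage data, by a function of finitely many stages. Therefore $P(\Delta>\Delta_c,\ X\in I_l)\to P(\Delta>\Delta_c)/K$. As $K$ is arbitrary, part 1 follows.

*Step 4: the solution.* We now work on the event $\Delta>\Delta_c$. With high probability $p\ge3w$. By Lemma 2.5, for $\lambda\in[b_N,M]$,

$$\|d^p_\lambda-d_\lambda^{n(N)}\|\le N^2\varepsilon_{\min(p,n(N))}\to0 .$$

By (7), both $d^p_{b_N}$ and $d^p_{\lambda^*}$ tend to $d^c$. Lemma 2.1(i), applied to $d^p_{b_N}$, gives part 2.

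The solution $d^*$ satisfies (8) with $\sigma=1$. Step 1, and Step 2 applied near $N$, show that it is negligible outside $[1,w]\cup[X-w,X+w]$. On $[1,p]$ the trajectory of $d^*-d^p_{\lambda^*}$ satisfies the equation of Proposition 2.4 with $f=0$ and $y_1=0$. It is therefore negligible on $[1,w]$. Since $\|d^*\|=\Delta$, part 3 follows. □

For scalar problems the exponent can be determined exactly.

**Theorem 3.3** *Assume (A1)–(A3). Let $n_x=n_y=1$, let $|A_i|$ and $|B_i|$ be bounded away from zero, and let $g=g(\eta)$ with $\eta\ne0$. There is a constant $\gamma_*\in(0,\infty)$, independent of $\eta$ and $\Delta$, with the following property. If $P(\Delta>\Delta_c)>0$, then, conditionally on $\Delta>\Delta_c$,*

$$\log\delta_N=-\gamma_*X_N+o(N),\qquad\log\mu_N=-\gamma_*X_N+o(N).$$

*In particular, $-N^{-1}\log\delta_N$ and $-N^{-1}\log\mu_N$ converge in distribution to the uniform law on $[0,\gamma_*]$.*

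*Proof.* We use a determinant formula of Thouless type [18]. Substituting $d_i=(y_{i+1}-A_iy_i)/B_i$ makes $J_\lambda$ a tridiagonal form in the states. Its off-diagonal entries are

$$t_i(\lambda)=A_iB_i^{-2}(s_i-\lambda),\qquad s_i=(W_i)_{12}B_i/A_i-(W_i)_{22}.$$

The $s_i$ are bounded and i.i.d., with density at most $\rho$. Let $T_n(\lambda)$ be the matrix of $J_\lambda$ on $Z_{[1,n]}$ in the coordinates $y_2,\dots,y_n$, and put

$$G_n(\lambda)=|t_1(\lambda)\cdots t_n(\lambda)|/\det T_n(\lambda).$$

*Step 1: the constant.* By Cramer's rule, $G_n$ is $|t_1t_n|$ times the modulus of the corner entry of $T_n^{-1}$. So (2) gives

$$G_n(\lambda)\le\exp(-\gamma n+Cn^{3/4})\quad\text{if }[1,n]\text{ is }\lambda\text{-regular and }\lambda\le M.\tag{9}$$

By Lemma 2.2, $T_n(\lambda_c)$ is almost surely positive definite. Fischer's determinant inequality and Kingman's subadditive ergodic theorem show that $n^{-1}\log\det T_n(\lambda_c)$ tends almost surely to a constant $D<\infty$. Hence

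$$-n^{-1}\log G_n(\lambda_c)\to\gamma_*:=D-E\log|t_1(\lambda_c)| .\tag{10}$$

Using (9) along $n=2^j$, we get $\gamma_*\ge\gamma>0$.

*Step 2: the numerators.* We show that

$$\sum_{i\le N}\big|\log|t_i(b_N)|-\log|t_i(\lambda_c)|\big|=o(N).\tag{11}$$

A trajectory from rest has $|d_i|\le C(|z_{i-1}|+|z_{i+1}|)$, with $z_0=0$. Thus raising all $\xi_j$ with $j\le N+1$ and $j\ne i$ by $t$ raises $-b_N$ by at least $ct$, and leaves $s_i$ unchanged. By Lemma 2.2, with high probability $|s_i-b_N|\ge N^{-3}$ for all $i\le N$. The density bound gives the same with $\lambda_c$ in place of $b_N$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with high probability every interval of length $u$ contains at most $\rho uN+N^{2/3}$ of $s_1,\dots,s_N$. For $\lambda\in\{b_N,\lambda_c\}$ and small fixed $\epsilon$, it follows that

$$\sum_{|s_i-\lambda|\le2\epsilon}\log\frac1{|s_i-\lambda|}\le\int_{N^{-3}}^1\big(2\rho N\min(u,2\epsilon)+N^{2/3}\big)\frac{du}u\le CN\epsilon\log\frac1\epsilon+o(N).$$

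The terms of (11) with $|s_i-\lambda_c|>\epsilon$ tend to zero uniformly, since $b_N\to\lambda_c$. Letting $\epsilon\to0$ proves (11).

*Step 3: the lower bound.* Let $o$ be the eigenvector in the preceding proof, with states $y_i$. Let $h$ be the control that takes $\eta$ to zero in one stage. Then

$$o^Tg^N=o^T\big((H_N+b_NI)h+g^N\big)=\eta\,t_1(b_N)\,y_2 .$$

Cramer's rule, applied to the eigenvalue equations for $y_2,\dots,y_n$, gives for $2\le n\le N$

$$|o^Tg^N|\det T_n(b_N)=|\eta\,t_1(b_N)\cdots t_n(b_N)\,y_{n+1}| .$$

Since $o$ is concentrated near $X=X_N$, we can choose $n$ with $|n-X|\le w+1$ and $|y_{n+1}|\ge c/N$. Also $0\le\det T_n(b_N)\le\det T_n(\lambda_c)$. By (10) and (11), $\log|o^Tg^N|\ge-\gamma_*X-o(N)$. Lemma 2.1(iii) gives both lower bounds.

*Step 4: the upper bound.* Let $[1,p]$ be the $b_N$-regular interval in the preceding proof, and let $b_N\le\lambda\le\lambda_c$. The diagonal entry of $T_p(\lambda)^{-1}$ at stage $k$ is the maximum of $y_k^2/J_\lambda(z)$ over nonzero $z\in Z_{[1,p]}$. By (R1) it is at most $C/(N^{-2}+\lambda-b_N)$. At a stiff stage it is also at most $C/(U_k+\lambda-b_N)$.

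We integrate $\frac{d}{d\lambda}\log\det T_p\le C\operatorname{tr}T_p^{-1}$ and use (R2). This gives

$$0\le\log\frac{\det T_p(\lambda_c)}{\det T_p(b_N)}\le C\sum_{k\le N}\log\Big(1+\frac{\lambda_c-b_N}{U_k}\Big)+CN^{3/4}\log N=o(N),$$

by the law of large numbers and the fact that $E\log(1+\epsilon/U_1)\to0$ as $\epsilon\to0$. With (10) and (11), we obtain $\log G_p(b_N)=-\gamma_*X+o(N)$.

Let $h$ be the control of the trajectory that minimizes $J_{b_N}$ on $[1,p]$ subject to $y_1=\eta$ and $y_{p+1}=0$. Extended by zero, this trajectory satisfies every tridiagonal equation for $y_2,y_3,\dots$ except the one for $y_{p+1}$. There the error has modulus $|\eta|G_p(b_N)$. Hence

$$\|(H+b_NI)h+g\|\le CG_p(b_N).$$

Started from rest, $h$ reaches a state of size $O(a^p)$ at stage $p+1$. So it is within $O(a^p)$ of a closed control. By (5) and (9), $\|h-d^p_{b_N}\|\to0$, and thus $\|h\|\to\Delta_c$. Lemma 2.1(i) gives both upper bounds. □

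Finally we show that the noise is responsible for this behavior. For constant data $(A,B,W)$ with $A$ stable, $H$ is the block Toeplitz operator with symbol

$$\Pi(\theta)=\begin{bmatrix}(e^{\mathrm i\theta}I-A)^{-1}B\\ I\end{bmatrix}^*W\begin{bmatrix}(e^{\mathrm i\theta}I-A)^{-1}B\\ I\end{bmatrix},$$

and $\lambda_c=-\min_\theta\lambda_{\min}(\Pi(\theta))$.

**Theorem 3.4** *Let the data be constant, with $A$ stable, $\lambda_c>0$, and $\lambda_{\min}(\Pi(\theta))$ not constant in $\theta$. Let $g=g(\eta)$. Then, for all $\eta$ outside a proper subspace and every $\Delta>0$, we have $\liminf\delta_N>0$ and $\liminf\mu_N>0$.*

*Proof.* Put $K_+=H+\lambda_cI$. If $g(\eta)$ is not in the range of $K_+$, then $\|(H+\lambda I)^{-1}g\|\to\infty$ as $\lambda\downarrow\lambda_c$, since otherwise a weak limit would be a preimage. The proof of part 1 of Theorem 3.1 then applies to every $\Delta$. So it suffices to derive a contradiction from the assumption that every $g(\eta)$ is in the range.

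Let $K$ be the doubly infinite matrix with symbol $\Pi+\lambda_cI$. Its entries decay exponentially away from the diagonal. If a bounded control $u$ on the stages $j\le0$ produces the state $\eta$ at stage 1, then $(Ku)_{\ge1}=g(\eta)$.

Choose $\theta$ and $v\ne0$ with $(\Pi(\theta)+\lambda_cI)v=0$, and put $h_j=e^{\mathrm ij\theta}v$. Then $Kh=0$, so $K_+h_{\ge1}=-g(\eta)$ for some complex $\eta$. By assumption, some $x\in\ell^2$ also satisfies $K_+x=-g(\eta)$. The sequence $q=h_{\ge1}-x$ is bounded and nonzero, and $K_+q=0$.

For any $\eta'$, write $g(\eta')=K_+x'$ with $x'\in\ell^2$. By symmetry of $K$,

$$\sum_{1\le i\le n}g(\eta')_i^Tq_i=\sum_{1\le i\le n<j}\big(x_j'^TK_{ji}q_i-x_i'^TK_{ij}q_j\big)\to0,$$

because $x'_j\to0$. Hence $u^TKq=0$ for every finitely supported $u$ on the stages $j\le0$. So $q$, extended by zero, satisfies $Kq=0$.

Taking generating functions gives $\hat K(s)\hat q(s)=0$ on an annulus just inside the unit circle. The function $\det\hat K$ is analytic near the circle. It is not identically zero, because $\Pi+\lambda_cI$ is positive definite somewhere. Thus $q=0$, a contradiction. □

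As an example, take $y_{i+1}=y_i/2+x_i$, with stage cost $\frac12(x_i^2-y_i^2)$ and $\eta\ne0$. Here $\Pi(\theta)=1-|e^{\mathrm i\theta}-\frac12|^{-2}$ and $\lambda_c=3$. By Theorem 3.4 the subproblem stays away from the hard case at every radius. Now add $\frac12\xi_i(x_i^2+y_i^2)$ to stage $i$, with the $\xi_i$ independent and uniform on $[0,\epsilon]$. Then Theorems 3.1–3.3 apply for every $\epsilon>0$.

## 4 Concluding remarks

Under (A1)–(A4), a long DTOC subproblem whose radius exceeds $\Delta_c$ is hard to any fixed precision. A provision for the hard case, such as that of [11], is therefore needed routinely on this class. The choice of starting vector for inverse iteration also matters. By (2), with high probability a lowest unit eigenvector has size at most $\exp(-\gamma(X_N-k)+o(N))$ at each stage $k<X_N$. Of the two choices suggested in [11], the first few coordinate vectors are thus almost orthogonal to it, which favors the random start.

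Our results are asymptotic, and both $\Delta_c$ and the required horizon may be large when the noise is small. We have not treated the borderline $\Delta=\Delta_c$, noise without a density, or gradients that do not decay. The exact exponent is proved only for scalar problems.
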